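\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}

\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newtheorem{theorem}{Theorem}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\Hh}{\mathcal{H}}
\newcommand{\Sz}{\mathsf{S}}
\newcommand{\kk}{\mathbf{k}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\wick}[1]{{:}#1{:}}
\newcommand{\pf}{\noindent{\bf Proof: }}

\begin{document}

\title{The independence threshold for the wavelet coefficients\\ of the Hermite processes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine which sets of wavelet coefficients of a Hermite process, at a given scale, are asymptotically independent. For every order $q\ge2$ and every set of positions, the total variation distance to an i.i.d.\ sample is comparable to the square root of a Riesz energy of the positions, truncated at one. For a generic wavelet, the exponent of this energy depends on the parity of $q$. We deduce this from a criterion for general local functionals of a long memory fractional noise, which contains a nonlinear version of the Feldman-H\'ajek dichotomy. At the threshold we identify the limit of the likelihood ratio. It is either log-normal or the density of a Brownian motion perturbed by a Hermite process.
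\end{abstract}

\section{Introduction}

Self-similarity of index $H$ means that a dilation of time by a factor $a$ acts on the law of a process as multiplication by $a^H$. When the increments are also stationary, the Gaussian model is the fractional Brownian motion. The standard non-Gaussian models are the Hermite processes, which are the limits in the Non-Central Limit Theorem \cite{DM,Ta}. For an integer $q\geq1$ and $H\in(\frac12,1)$, the Hermite process of order $q$ is
\begin{equation}\label{herm}
Z_t=c_{q,H}\,I_q\Big(\int_0^t\prod_{j=1}^q(u-y_j)_+^{-\frac{1+\alpha}{2}}\,du\Big),\qquad \alpha=\frac{2(1-H)}{q},
\end{equation}
where $I_q$ is the multiple Wiener-It\^o integral in the variables $y_1,\dots,y_q$ and $c_{q,H}>0$ is a normalizing constant.

Inference on such a process is commonly based on its wavelet coefficients
\begin{equation}\label{coef}
c(a,k)=\sqrt a\int_\R\Psi(x)Z_{a(x+k)}\,dx,
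\end{equation}
where $\Psi$ is supported in $[0,1]$ and has integral zero. For $q=1$, vanishing moments of $\Psi$ make the correlations decay fast, and the coefficients are often handled as if they were independent. For $q\ge2$ the correlations are the same but this practice is wrong. The sum of the squared coefficients has Rosenblatt fluctuations \cite{BT,CRTT}, and so has the sum of the squared increments \cite{CTV}.

A way out is to discard most of the coefficients. Ayache \cite{A} split distant increments of $Z$ into independent parts and small remainders, and Daw and Loosveldt \cite{DL} did the same for wavelet coefficients when $q=2$. On this basis, asymptotically normal estimators of $H$ were built by Ayache and Tudor \cite{AT} from increments, and by Loosveldt and Tudor \cite{LT} from wavelet coefficients. Weighted power variations were treated recently in \cite{ALT}. These three works keep about $2^{N^\gamma}$ of the $2^N$ available terms, with $\gamma<1$. The remainders are controlled through their moments, so that every statistic needs its own argument. It is also noted in \cite{LT} that the right spacing is difficult to determine.

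The aim of this paper is to answer the question behind this method: which sets of coefficients form an independent sample? Let $\Delta(\Lambda)$ be the total variation distance between the law of $(c(a,k))_{k\in\Lambda}$ and the product of its marginals. We prove that, for $q\ge2$ and uniformly over all finite sets $\Lambda$ of nonnegative integers,
\begin{equation}\label{main}
\Delta(\Lambda)\asymp\min\Big\{1,\Big(\sum_{k,l\in\Lambda,\ k<l}|k-l|^{-2\theta}\Big)^{1/2}\Big\}.
\end{equation}
If $q$ is even, then $\theta=2\alpha$. If $q$ is odd, then $\theta=\alpha$ for a generic wavelet and $\theta=2\alpha$ for the others. It follows that $m$ asymptotically independent coefficients can be found among $T$ consecutive ones if and only if $m=o(m^*(T))$, where
\begin{equation}\label{mstar}
m^*(T)=\begin{cases}T^{\theta}&\text{if }\theta<1/2,\\ (T/\log T)^{1/2}&\text{if }\theta=1/2,\\ T^{2\theta/(1+2\theta)}&\text{if }\theta>1/2.\end{cases}
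\end{equation}
Below this threshold, equally spaced coefficients can be coupled with an i.i.d.\ sample so that the two are equal with probability tending to one. Every weak limit theorem for i.i.d.\ samples then applies to them.

Formula \eqref{main} is a case of a general principle. The coefficients are local functionals of a hidden fractional Gaussian noise. We show that, for any such functional, the squared distance to joint independence is governed by the sum of the squared maximal correlations of the pairs. This requires a non-resonance condition, which always holds when $\alpha$ is irrational and always holds for \eqref{coef} with $q\geq2$. No smoothness or moment condition is needed.

For Gaussian vectors, a statement of this kind is the Feldman-H\'ajek theorem, whose two-sided quantitative form is given in \cite{DMR}. Applying the Gaussian theory to the hidden noise can only give the upper bound in \eqref{main} with $\alpha$ in place of $\theta$. The difficulty is the range where the hidden noise is far from independent while the observations are not. For arbitrary covariances one should not expect pairs to decide the question. In the single-index models of Damian, Pillaud-Vivien, Lee and Bruna \cite{DPLB}, the hidden variable can be recovered long before statistics of low degree detect it. Our proof therefore uses the scale structure of the noise.

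Several ingredients come from elsewhere. The exponent $\theta$ extends the generative exponent of \cite{DPLB}, and its definition imitates the operator product expansion of field theory. We use the truncated second moment method \cite{IS} and a finite range decomposition in the spirit of \cite{BGM}. Exponential moments are controlled by martingale brackets along the scales, as in \cite{LRV}. The step which makes these tools work together is Lemma \ref{key}: the bracket of the overlap of two copies is at most a sum of two terms, each depending on one copy only.

In Section \ref{s2}, we define the exponent $\theta$ and we represent the observations as a mixture of product laws. In Section \ref{s3}, we expand the likelihood ratio and we prove the general criterion, together with a dichotomy for infinite sets. Section \ref{s4} gives the limit of the likelihood ratio at the threshold. Finally, in Section \ref{s5}, we return to the Hermite processes, we prove \eqref{main} and \eqref{mstar}, and we apply them to the estimation of $H$. The classical facts that we use are stated in the Appendix.

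\section{The local observations and their decomposition}\label{s2}

Until Section \ref{s5}, $\alpha$ is any number in $(0,1)$. Let $X$ be the centred Gaussian noise with
\[
\E[X(f)X(g)]=\iint f(u)g(v)|u-v|^{-\alpha}\,du\,dv .
\]
Its primitive is a multiple of the fractional Brownian motion of index $1-\alpha/2$. We write $X^x$ for the restriction of $X(x+\cdot)$ to $[0,1]$, identified with the continuous path $u\mapsto X(\one_{[x,x+u]})$. Its law $\pi$ does not depend on $x$.

A \emph{local observation} is a measurable function $F$ of $X^0$, with values in a standard Borel space, which is not almost surely constant. We set $Y_x=F(X^x)$ and we call $\nu$ the law of $Y_x$. For a set $\Lambda=\{x_1<x_2<\dots\}$ of at least two real numbers, let $P_\Lambda$ be the law of $(Y_{x_i})_i$, and put
\[
Q_\Lambda=\nu^{\otimes\Lambda},\qquad\Delta(\Lambda)=\sup_A|P_\Lambda(A)-Q_\Lambda(A)|,\qquad D=\inf_i(x_{i+1}-x_i).
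\]
We call $D$ the spacing of $\Lambda$. Note that $\Delta$ increases with $\Lambda$. The norm and the scalar product of $L^2(\nu)$ and of its tensor powers are written $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$. The symbol $\|\cdot\|_p$ is the norm of $L^p(\Omega)$. The constants $c,C>0$ depend only on $\alpha$ and $F$, unless otherwise stated.

\subsection{The dependence exponent}

The Cameron-Martin space of $X$ is the completion of $C_c^\infty(\R)$ for the squared norm $c\int|\omega|^{1-\alpha}|\widehat h(\omega)|^2d\omega$. The Cameron-Martin space $\Hh$ of $\pi$ is its image under restriction to $[0,1]$. Hence $C^1[0,1]$ embeds continuously in $\Hh$, and the polynomials are dense in $\Hh$.

Let $J_n$ be the multiple integral of order $n\ge1$ with respect to $X^0$. For $f\in\Hh^{\otimes n}$, define $\mathcal R_nf\in L^2(\nu)$ by $(\mathcal R_nf)(Y_0)=\E[J_n(f)\mid Y_0]$. This function is centred, and
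\begin{equation}\label{Rn}
\|\mathcal R_nf\|\le\sqrt{n!}\,\|f\|_{\Hh^{\otimes n}}.
\end{equation}
By the Cameron-Martin formula, for every $\varphi\in L^2(\nu)$,
\begin{equation}\label{resp}
\langle\varphi,\mathcal R_n(h_1\otimes\dots\otimes h_n)\rangle=\partial_{s_1}\cdots\partial_{s_n}\E\big[\varphi\big(F(X^0+s_1h_1+\dots+s_nh_n)\big)\big]\Big|_{s=0}.
\end{equation}
Let $p_k(u)=u^k/k!$. For a multi-index $\kk=(k_1,\dots,k_n)$ of nonnegative integers, of length $n\ge1$, we set
\[
\chi_\kk=\mathcal R_n(p_{k_1}\otimes\dots\otimes p_{k_n}),\qquad|\kk|=n\alpha+2(k_1+\dots+k_n).
\]
Each $\chi_\kk$ has moments of all orders. They do not all vanish, since otherwise every square integrable function of $Y_0$ would be orthogonal to all the chaoses of positive order. Only finitely many multi-indices have $|\kk|$ below a given bound.

\begin{definition}
The dependence exponent of $F$ is $\theta=\min\{|\kk|:\chi_\kk\ne0\}$. We say that $F$ is non-resonant if all the multi-indices with $|\kk|=\theta$ and $\chi_\kk\neq0$ have the same length. The energy of $\Lambda$ is
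\[
\En=\En(\Lambda)=\sum_{i<j}|x_i-x_j|^{-2\theta}.
\]
\end{definition}

Non-resonance is automatic if $\alpha$ is irrational or if $\theta<2$. For example, let $Y_0=G(\xi)$, where $\xi$ is the standardized variable $X(\one_{[0,1]})$. Then $\chi_\kk$ is a positive multiple of $\E[H_n(\xi)\mid G(\xi)]$, with $H_n$ the $n$th Hermite polynomial. This observation is non-resonant and $\theta=r\alpha$, where $r$ is the first $n\geq1$ for which this conditional expectation is not zero. The integer $r$ is the generative exponent of \cite{DPLB}. It can be smaller than the Hermite rank of $G$.

\subsection{The decomposition along the scales}

Fix an even function $\phi\ge0$ in $C_c^\infty(-\frac12,\frac12)$ such that $\Gamma=\phi*\phi$ satisfies $\int_0^1s^{\alpha-1}\Gamma(s)ds=1$. Let $\W$ be a white noise on $(0,\infty)\times\R$, and let $\mathcal F_t$ be generated by its restriction to $(0,t]\times\R$. The smooth Gaussian processes
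\[
W_t(u)=\int_0^t\!\!\int_\R s^{\alpha/2}\phi(s(u-y))\,\W(ds\,dy)
\]
satisfy
\begin{equation}\label{covW}
\E[W_t(u)W_t(v)]=\int_0^ts^{\alpha-1}\Gamma(s(u-v))\,ds,
\end{equation}
and this equals $|u-v|^{-\alpha}$ when $|u-v|\ge1/t$. We may therefore take $X=W_\infty$. Then $X^x$ depends only on the noise in the region
\[
\mathcal C_x=\big\{(s,y):\operatorname{dist}(y,[x,x+1])<1/(2s)\big\}.
\]

For an $L^2(\nu)$-valued martingale $\mu_t=\int_0^t\int\sigma_s(y)\W(ds\,dy)$, we define its size by
\[
\Sz_t(\mu)=\|\mu_t\|+\Big(t\int\|\sigma_t(y)\|^2dy\Big)^{1/2}.
\]
We shall compare the conditional law of $Y_x$ with the martingale
\begin{equation}\label{bar}
\bar\mu_t^x=\sum_{|\kk|=\theta}\frac1{n!}\,\wick{W_t^{(k_1)}(x)\cdots W_t^{(k_n)}(x)}\ \chi_\kk .
\end{equation}
Here $n$ is the length of $\kk$, $W_t^{(k)}$ is the $k$th derivative in $u$, and the colons denote the Wick product. The integrand of $\bar\mu^x$ vanishes outside $\mathcal C_x$.

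\begin{lemma}\label{dens}
There exist $t_0\in(0,1]$, depending only on $\alpha$, a number $\varepsilon>0$ and martingales $(\mu_t^x)_{t\le t_0}$, with integrands vanishing outside $\mathcal C_x$, such that the following holds for $t\le t_0$. The conditional law of $Y_x$ given $\mathcal F_t$ is equivalent to $\nu$, its density is $1+\mu_t^x$, and
\begin{equation}\label{size}
\|\Sz_t(\mu^x)\|_{24}\le C_0\,t^{\theta/2},\qquad\|\Sz_t(\mu^x-\bar\mu^x)\|_{24}\le C_0\,t^{\theta/2+\varepsilon}.
\end{equation}
\end{lemma}

\pf Let $g_{s,y}\in\Hh$ be the function $u\mapsto s^{\alpha/2}\phi(s(x+u-y))$. It vanishes unless $(s,y)\in\mathcal C_x$. Its $C^1$ norm gives $s\int\|g_{s,y}\|_\Hh^2dy\le Cs^\alpha$ for $s\le1$. With $I_n^\W$ the multiple integral with respect to $\W$, set
\begin{equation}\label{series}
\mu^x_t=\sum_{n\ge1}\frac1{n!}\,I_n^\W\Big(\one_{\{s_1,\dots,s_n\le t\}}\,\mathcal R_n(g_{s_1,y_1}\otimes\dots\otimes g_{s_n,y_n})\Big).
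\end{equation}
By \eqref{Rn} and (A1), the $n$th term has second moment at most $(Ct^\alpha)^n$, and its integrand $\sigma$ satisfies $t\int\E\|\sigma_t(y)\|^2dy\le n(Ct^\alpha)^n$. By hypercontractivity, its size has $L^{24}$ norm at most $(C't^\alpha)^{n/2}$, where $C'$ depends only on $\alpha$. So the series converges for $t\le t_0$, and the terms with $n\alpha>\theta$ contribute $O(t^{\theta/2+\varepsilon})$.

For the finitely many other terms, fix an integer $k_*>\theta/2$ and use Taylor's formula:
\[
g_{s,y}=\sum_{k=0}^{k_*}g^{[k]}_{s,y},\qquad g^{[k]}_{s,y}=s^{\alpha/2+k}\phi^{(k)}(s(x-y))\,p_k\quad\text{for }k<k_*.
\]
All the pieces, including the remainder $g^{[k_*]}$, satisfy $s\int\|g^{[k]}_{s,y}\|_\Hh^2dy\le Cs^{\alpha+2k}$. Expand the tensor product in \eqref{series}. By the preceding computation, the term indexed by $\kk$ has size $O(t^{|\kk|/2})$ in $L^{24}$. If $|\kk|\le\theta$, this term contains no remainder and equals $\frac1{n!}\wick{W_t^{(k_1)}(x)\cdots W_t^{(k_n)}(x)}\chi_\kk$. It vanishes when $|\kk|<\theta$, and the terms with $|\kk|=\theta$ add up to $\bar\mu^x_t$. This proves \eqref{size}.

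For $h\in\Hh$, the variable $J_1(h)$ evaluated at $X^x$ is $I_1^\W(\langle h,g_{s,y}\rangle_\Hh)$. This is clear when $J_1(h)$ is a continuous linear functional of the path, and it extends by density. Let $\varphi\in L^2(\nu)$ and write $\varphi\circ F=\int\varphi\,d\nu+\sum_nJ_n(f_n)$ with symmetric $f_n$. Then
\[
\varphi(Y_x)=\int\varphi\,d\nu+\sum_{n\geq1}I_n^\W\big(\langle f_n,g_{s_1,y_1}\otimes\dots\otimes g_{s_n,y_n}\rangle_{\Hh^{\otimes n}}\big),
\]
and $n!\langle f_n,f\rangle_{\Hh^{\otimes n}}=\langle\varphi,\mathcal R_nf\rangle$. Conditioning on $\mathcal F_t$ restricts the kernels to $s_1,\dots,s_n\le t$. Hence $\E[\varphi(Y_x)\mid\mathcal F_t]=\langle\varphi,1+\mu_t^x\rangle$, which identifies the density.

Finally, apply this with $F$ equal to the identity. The conditional law of $X^x$ is Gaussian and absolutely continuous with respect to $\pi$, so it is equivalent to $\pi$ by (A4). Its image under any $F$ is then equivalent to $\nu$. \qed

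\medskip
Set $D_0=2/t_0\ge2$. The next lemma describes two distant observations.

\begin{lemma}\label{two}
There is a symmetric kernel $\kappa\in L^4(\nu\otimes\nu)$, centred in each variable, such that, for $x\ge D_0$ and $t=2/x$,
\[
\E[\bar\mu^0_t\otimes\bar\mu_t^x]=x^{-\theta}\kappa,\qquad\big\|\E[\mu_t^0\otimes\mu_t^x]-x^{-\theta}\kappa\big\|\le Cx^{-\theta-\varepsilon}.
\]
If $F$ is non-resonant, then $\kappa\ne0$.
\end{lemma}

\pf Write $(\alpha)_j=\alpha(\alpha+1)\cdots(\alpha+j-1)$. By \eqref{covW},
\[
\E[W_t^{(k)}(0)W_t^{(l)}(x)]=(-1)^l(\alpha)_{k+l}\,x^{-\alpha-k-l}.
\]
Since $\chi_\kk$ is symmetric in the entries of $\kk$, Wick's formula gives the first identity with
\[
\kappa=\sum_n\frac{(-1)^{(\theta-n\alpha)/2}}{n!}\sum_{\kk,\mathbf l}\ \prod_{j=1}^n(\alpha)_{k_j+l_j}\ \chi_\kk\otimes\chi_{\mathbf l},
\]
where $\kk$ and $\mathbf l$ have length $n$ and $|\kk|=|\mathbf l|=\theta$. The estimate follows from \eqref{size}. The matrix $\big(\prod_j(\alpha)_{k_j+l_j}\big)_{\kk,\mathbf l}$ is the Gram matrix of distinct monomials in $n$ independent Gamma variables of parameter $\alpha$. It is thus positive definite, and $\kappa\neq0$ when a single length contributes. \qed

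\medskip
Let now $\Lambda$ have spacing $D\ge D_0$. We put
\[
t_{ij}=\frac2{|x_i-x_j|}\quad(i\ne j),\qquad t_{ii}=\max_{j\ne i}t_{ij},\qquad\text{so that}\quad\sum_{i,j}t_{ij}^{2\theta}\le C\En.
\]
For $i\ne j$, the regions $\mathcal C_{x_i}$ and $\mathcal C_{x_j}$ do not meet in $\{s>t_{ij}\}$.

A family $\mu=(\mu_t^i)$ of square integrable $L^2(\nu)$-valued stochastic integrals is called \emph{local} if the integrand of $\mu^i$ vanishes outside $\mathcal C_{x_i}\cap\{s\le t_{ii}\}$. We allow several independent white noises, in which case $y$ ranges over several copies of $\R$. Without a time index, $\mu^i$ denotes the terminal value. For a local family, the It\^o isometry gives
\begin{equation}\label{loc}
\E[\mu^i\otimes\mu^j]=\E[\mu^i_{t_{ij}}\otimes\mu^j_{t_{ij}}]\qquad\text{for all }i,j.
\end{equation}
A local family is \emph{admissible} if each $1+\mu^i$ is a probability density with respect to $\nu$ and $\|\Sz_t(\mu^i)\|_{24}\le C_0t^{\theta/2}$ for $t\le t_{ii}$. By Lemma \ref{dens}, the \emph{canonical family} $\mu_t^i=\mu^{x_i}_{t\wedge t_{ii}}$ is admissible. The following exact representation takes the place of the splitting used in \cite{A,DL,LT}.

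\begin{lemma}\label{mix}
For the canonical family, $P_\Lambda=\E\big[\bigotimes_i(1+\mu^i)\nu\big]$.
\end{lemma}

\pf The set $\mathcal C'_i=\mathcal C_{x_i}\cap\{s>t_{ii}\}$ meets no $\mathcal C_{x_j}$ with $j\ne i$. Condition on the noise outside $\bigcup_i\mathcal C_i'$. This fixes $W_{t_{ii}}$ on $[x_i,x_i+1]$, for every $i$. The rest of $X^{x_i}$ depends only on the noise in $\mathcal C'_i$. The observations are therefore conditionally independent, and $Y_{x_i}$ has the same conditional law as given $\mathcal F_{t_{ii}}$. \qed

\medskip
In particular, the density of $(Y_0,Y_x)$ with respect to $\nu\otimes\nu$ is $1+x^{-\theta}\kappa+O(x^{-\theta-\varepsilon})$ in $L^2$. For a non-resonant $F$, the maximal correlation of $Y_0$ and $Y_x$ is thus asymptotic to a positive multiple of $x^{-\theta}$. For large spacings, $\En$ is comparable to the sum of the squared maximal correlations of all the pairs.

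\section{The distance to independence}\label{s3}

Unless otherwise stated, $\Lambda$ is finite and $D\ge D_0$. We drop the index of $P_\Lambda$ and $Q_\Lambda$. For an admissible family $\mu$ and an event $G$, we set
\[
L^G(\mu)=\E\Big[\one_G\bigotimes_i(1+\mu^i)\Big],\qquad L(\mu)=L^\Omega(\mu).
\]
The difference $L(\mu)-L^G(\mu)$ is nonnegative and has $Q$-integral $\PP(G^c)$. For the canonical family we simply write $L$ and $L^G$, so that $L=dP/dQ$.

\subsection{The overlap of two independent copies}

Primes will denote independent copies. For admissible families $\mu$ and $\widehat\mu$ on the same space, Fubini's theorem gives
\begin{equation}\label{fub}
\langle L^G(\mu),L^G(\widehat\mu)\rangle=\E\Big[\one_{G\cap G'}\prod_i\big(1+\langle\mu^i,\widehat\mu'^{\,i}\rangle\big)\Big].
\end{equation}
To use this identity, we need a truncation which bears on each copy separately. It is given by
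\[
\Theta(\mu)=\sum_i\|\mu^i\|^4+\sum_{i,j}\int_0^{t_{ij}}\Sz_t(\mu^i)^2\,\Sz_t(\mu^j)^2\,\frac{dt}t .
\]
By the inequalities of Minkowski and H\"older,
\begin{equation}\label{theta}
\|\Theta(\mu)\|_6\le C\En.
\end{equation}

\begin{lemma}\label{key}
Let $\mu$ and $\lambda$ be admissible families driven by independent noises. Put $o_i=\langle\mu^i,\lambda^i\rangle$. Then, for every $z>0$,
\begin{equation}\label{exp}
\E\Big[e^{-2z^2(\Theta(\mu)+\Theta(\lambda))}\prod_i(1+zo_i)^2\Big]\le1.
\end{equation}
Moreover, $\|\sum_io_i\|_4^2+\|\sum_io_i^2\|_2\le C\En$.
\end{lemma}

\pf The process $O_t=\sum_i\langle\mu_t^i,\lambda_t^i\rangle$ is a continuous martingale in the joint filtration. Let $\sigma^i$ be the integrand of $\mu^i$. The contribution of the first noise to the derivative of the bracket $[O]_t$ is
\[
\int\Big(\sum_i\langle\sigma_t^i(y),\lambda_t^i\rangle\Big)^2dy\le\frac1t\sum_{i,j}\one_{\{t\le t_{ij}\}}\,\Sz_t(\mu^i)\Sz_t(\mu^j)\,\Sz_t(\lambda^i)\Sz_t(\lambda^j),
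\]
by locality and the Cauchy-Schwarz inequality. The second noise obeys the same bound. Using $2ab\le a^2+b^2$, we obtain
\begin{equation}\label{br}
[O]_\infty+2\sum_io_i^2\le\Theta(\mu)+\Theta(\lambda).
\end{equation}
Since $(1+u)^2\le e^{2u+u^2}$ for all real $u$, the variable in \eqref{exp} is at most $\exp(2zO_\infty-2z^2[O]_\infty)$, whose expectation is at most one. The last assertion follows from \eqref{theta}, \eqref{br} and the Burkholder-Davis-Gundy inequality. \qed

\medskip
Taking $z=1$ and using \eqref{fub}, we get, for every $b>0$,
\begin{equation}\label{l2}
\|L^G\|\le e^{b}\quad\text{and}\quad\PP(G^c)\le C\En/b,\qquad\text{where }G=\{\Theta(\mu)\le b\}.
\end{equation}

\subsection{The likelihood ratio and its negligible part}

When the energy is small, the likelihood ratio is given to first order by the pairs. Define
\[
U(y)=\sum_{i<j}|x_i-x_j|^{-\theta}\kappa(y_i,y_j).
\]
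The terms are orthogonal under $Q$. Applying (A5) first in $j$ and then in $i$, we find
\begin{equation}\label{U}
\|U\|^2=\|\kappa\|^2\En,\qquad\|U\|_{L^4(Q)}^2\le C\En.
\end{equation}

\begin{prop}\label{expan}
There exists $\delta>0$ such that, if $\En\le1$, then $L=1+U+\rho+\rho^*$ with
\[
\|\rho\|\le C\En^{1/2+\delta},\qquad\rho^*\ge0,\qquad\int\rho^*dQ\le C\En^{6/5}.
\]
\end{prop}

\pf Take $z=\En^{-2/5}\ge1$ and $G=\{\Theta(\mu)\le z^{-2}\}$. By \eqref{theta}, $\PP(G^c)\le C(z^2\En)^6=C\En^{6/5}$. We set $\rho^*=L-L^G$.

For an event $A$ and $l\geq0$, let $L_l^A=\sum_{|S|=l}\E[\one_A\bigotimes_{i\in S}\mu^i]$. The functions $\mu^i$ are centred, so different sets $S$ give orthogonal terms in $L^2(Q)$. Thus
\[
\|L_l^A\|^2=\E[\one_{A\cap A'}\,e_l],
\]
where $e_l$ is the $l$th elementary symmetric polynomial in the variables $o_i=\langle\mu^i,\mu'^{\,i}\rangle$. By \eqref{exp},
\[
\sum_lz^l\|L_l^G\|^2=\E\Big[\one_{G\cap G'}\prod_i(1+zo_i)\Big]\le e^2 .
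\]
Consequently $\|\sum_{l\ge3}L_l^G\|^2\le e^2z^{-3}=e^2\En^{6/5}$.

We have $e_0=1$, $e_1=\sum_io_i$ and $2e_2=e_1^2-\sum_io_i^2$. For $l\le2$, Lemma \ref{key} therefore gives
\[
\|L_l^\Omega-L_l^G\|^2=\|L_l^{G^c}\|^2\le\PP(G^c)\|e_l\|_2\le C\En^{6/5}.
\]
Finally, $L_0^\Omega=1$ and $L_1^\Omega=0$. By \eqref{loc} and Lemma \ref{two}, $\|L_2^\Omega-U\|\le CD^{-\varepsilon}\En^{1/2}$. Since $D^{-2\theta}\le\En$, we can take $\delta=\min(1/10,\varepsilon/(2\theta))$. \qed

\medskip
When the energy is large, a quadratic statistic detects the dependence.

\begin{prop}\label{sing}
Let $F$ be non-resonant. Along any sequence of finite sets with $D\to\infty$ and $\En\to\infty$, we have $\Delta\to1$.
\end{prop}

\pf Since $\kappa$ is symmetric and not zero, there is a bounded centred $f$ with $\langle\kappa,f\otimes f\rangle\ne0$. The matrix
\[
v_{ij}=\int_0^{t_{ii}\wedge t_{jj}}s^{\theta-1}\Gamma(s(x_i-x_j))\,ds
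\]
is positive semidefinite. It satisfies $0\le v_{ij}\le Ct_{ij}^\theta$, and $v_{ij}=c_1|x_i-x_j|^{-\theta}$ for $i\ne j$, with $c_1>0$. Consider
\[
\Sigma=\sum_{i\ne j}v_{ij}f(y_i)f(y_j).
\]
Under $Q$ its second moment is at most $C\En$, so $\Sigma/\En\to0$ in probability.

Under $P$, we use the conditioning of Lemma \ref{mix}. The variables $f(Y_{x_i})$ are then independent and bounded, with means $\eta_i=\langle\mu^i,f\rangle$. By \eqref{loc}, $|\E[\eta_i\eta_j]|\le Ct_{ij}^\theta$. Setting $V=\sum_{i\ne j}v_{ij}\eta_i\eta_j$, we get
\[
\E[(\Sigma-V)^2]\le C\sum_{i\ne j}v_{ij}^2+C\sum_i\E\Big[\Big(\sum_{j\ne i}v_{ij}\eta_j\Big)^2\Big]\le C\En+C\sum_{i,j,l}(t_{ij}t_{jl}t_{li})^\theta\le C(\En+\En^{3/2}).
\]
In the last step, the trace of the cube of a symmetric matrix is bounded by the cube of its Hilbert-Schmidt norm.

Define $\bar\eta_i$ and $\bar V$ in the same way from $\bar\mu^{x_i}_{t_{ii}}$. By \eqref{size} and \eqref{loc},
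\[
|\E[(\eta_i-\bar\eta_i)(\eta_j-\bar\eta_j)]|\le CD^{-2\varepsilon}t_{ij}^\theta,\qquad|\E[(\eta_i+\bar\eta_i)(\eta_j+\bar\eta_j)]|\le Ct_{ij}^\theta .
\]
Now $V-\bar V=\sum_{i\neq j}v_{ij}(\eta_i-\bar\eta_i)(\eta_j+\bar\eta_j)$. The Cauchy-Schwarz inequality for the matrix $v$, and for its diagonal part, yields $\E|V-\bar V|\le CD^{-\varepsilon}\En$. Hence $(\Sigma-\bar V)/\En\to0$ in probability.

The variable $\bar V$ lies in a fixed finite sum of Wiener chaoses, and $\E\bar V=2c_1\langle\kappa,f\otimes f\rangle\En$ by Lemma \ref{two}. By (A2), $\PP(|\bar V|\le2u\En)\le Cu^c$ for all $u>0$. The event $\{|\Sigma|>u\En\}$ thus shows that $\liminf\Delta\ge1-Cu^c$, and we let $u\to0$. \qed

\subsection{The criterion for independence}

We can now state our main general result.

\begin{theorem}\label{crit}
Let $F$ be a local observation.
\begin{enumerate}
\item For every finite set $\Lambda$, whatever its spacing, $\Delta(\Lambda)\le C\En(\Lambda)^{1/2}$.
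\item If $F$ is non-resonant, there exists $D_1$ such that $\Delta(\Lambda)\ge c\min\{1,\En(\Lambda)^{1/2}\}$ for every finite $\Lambda$ with spacing at least $D_1$.
\item If $F$ is non-resonant then, along any sequence of finite sets with $D\to\infty$, we have $\Delta\to1$ if and only if $\En\to\infty$.
\end{enumerate}
\end{theorem}

\pf If $\En\le D_0^{-2\theta}$, then $D\ge D_0$, and Proposition \ref{expan} gives
\[
2\Delta=\|U\|_{L^1(Q)}+O(\En^{1/2+\delta}).
\]
With \eqref{U}, this proves the first point, which is trivial for larger energies.

If $\kappa\ne0$, then \eqref{U} and H\"older's inequality give $\|U\|_{L^1(Q)}\ge c\En^{1/2}$. So there exists $\epsilon_0>0$ such that $\Delta\ge c\En^{1/2}$ whenever $\En\le3\epsilon_0$. Choose $D_1$ with $D_1^{-2\theta}<\epsilon_0$. If $D\ge D_1$ and $\En>3\epsilon_0$, take a minimal subset of $\Lambda$ with energy at least $\epsilon_0$. It has $p\ge3$ points. By averaging, one of them can be removed while keeping a fraction at least $1-2/p\ge1/3$ of the energy. By minimality, the energy of this subset lies in $[\epsilon_0,3\epsilon_0]$. Since $\Delta$ is monotone, the second point follows.

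One implication in the third point is Proposition \ref{sing}. For the other, suppose that $\En$ is bounded along a subsequence. By \eqref{l2}, there is a fixed $b$ such that $P(A)\le\frac12+e^bQ(A)^{1/2}$ for every $A$. Thus $\Delta$ does not tend to one. \qed

\medskip
For infinite sets, we obtain a dichotomy of Feldman-H\'ajek type.

\begin{theorem}\label{dich}
Let $F$ be non-resonant, and let $\Lambda=\{x_1<x_2<\dots\}$ be infinite, with $D\ge D_0$ and $x_{i+1}-x_i\to\infty$. Then $P_\Lambda$ and $Q_\Lambda$ are equivalent if $\En(\Lambda)<\infty$, and mutually singular otherwise.
\end{theorem}

\pf Write $\Lambda_n=\{x_i:i>n\}$. If $\En(\Lambda)=\infty$, then $\En(\Lambda_n)=\infty$ for all $n$, because $x_j-x_i\ge x_j-x_{n+1}$ for $i\le n<j$. Proposition \ref{sing}, applied to large finite subsets of $\Lambda_n$, gives $\Delta(\Lambda)=1$.

Suppose that $\En(\Lambda)<\infty$. For the infinite canonical family, $\Theta(\mu)$ is almost surely finite by \eqref{theta}. The proof of \eqref{l2} applies to any finite set of indices, with this variable $\Theta(\mu)$. The finite-dimensional densities of the measure $\E[\one_{\{\Theta(\mu)\le b\}}\bigotimes_i(1+\mu^i)\nu]$ are therefore bounded in $L^2(Q)$, and this measure is absolutely continuous with respect to $Q$. Letting $b\to\infty$, we get $P\ll Q$.

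Each $(1+\mu^i)\nu$ is equivalent to $\nu$. By Lemma \ref{mix}, $P$ is then equivalent to $\nu^{\otimes n}\otimes P_{\Lambda_n}$. If $P(A)=0$, it follows that $Q(A)\le\Delta(\Lambda_n)\le C\En(\Lambda_n)^{1/2}$, which tends to zero. \qed

\section{The limit theorems at the threshold}\label{s4}

We now study the case where the energy has a positive finite limit. We first show that the likelihood ratio depends continuously on the admissible family.

\begin{lemma}\label{comp}
Consider a sequence of finite sets with bounded energies. For each of them, let $\mu$ and $\widehat\mu$ be admissible families driven by the same collection of noises. If
\begin{equation}\label{close}
\sum_{i,j}t_{ij}^\theta\,\E\big\|\mu^i_{t_{ij}}-\widehat\mu^i_{t_{ij}}\big\|^2\longrightarrow0,
\end{equation}
then $\|L(\mu)-L(\widehat\mu)\|_{L^1(Q)}\to0$.
\end{lemma}

\pf Let $G=\{\Theta(\mu)+\Theta(\widehat\mu)\le b\}$. By \eqref{theta}, it suffices to prove that $\|L^G(\mu)-L^G(\widehat\mu)\|\to0$ for each fixed $b$. By \eqref{fub}, this reduces to
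\begin{equation}\label{diff}
\E\Big[\one_{G\cap G'}\Big(\prod_i(1+\langle\mu^i,\lambda^i\rangle)-\prod_i(1+\langle\widehat\mu^i,\lambda^i\rangle)\Big)\Big]\longrightarrow0
\end{equation}
for $\lambda=\mu'$ and for $\lambda=\widehat\mu'$. The variable in \eqref{diff} is bounded in $L^2(\Omega)$ by \eqref{exp}. Put $d_i=\langle\mu^i-\widehat\mu^i,\lambda^i\rangle$. By independence,
\[
\E[d_id_j]=\big\langle\E[(\mu^i-\widehat\mu^i)\otimes(\mu^j-\widehat\mu^j)],\ \E[\lambda^i\otimes\lambda^j]\big\rangle .
\]
By \eqref{loc} and \eqref{close}, $\sum_{i,j}|\E[d_id_j]|\to0$. Hence $\sum_id_i$ and $\sum_id_i^2$ tend to zero in probability. By Lemma \ref{key} and (A6), so does the variable in \eqref{diff}. \qed

\begin{theorem}\label{limit}
Let $F$ be non-resonant and $\Lambda=\{D,2D,\dots,mD\}$. Assume that $D\to\infty$ and $\En\to\En_\infty\in(0,\infty)$.
\begin{enumerate}
\item Let $\theta\ge1/2$, $\sigma^2=\|\kappa\|^2\En_\infty$ and $\xi\sim N(0,1)$. Under $Q$, the likelihood ratio $L$ converges in distribution to $\exp(\sigma\xi-\sigma^2/2)$, and $\Delta\to\PP(|\xi|\le\sigma/2)$.
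\item Let $\theta<1/2$. Then $\theta=r\alpha$ for an integer $r$. Put $\chi=\mathcal R_r(p_0^{\otimes r})$ and
\[
c_*=\frac{\|\chi\|}{r!}\big((1-2\theta)(2-2\theta)\En_\infty\big)^{1/4}.
\]
Let $\beta$ be a Brownian motion independent of $X$. The law of
\begin{equation}\label{mixed}
\beta_u+c_*\,\wick{X^r}(\one_{[0,u]}),\qquad0\le u\le1,
\end{equation}
has a density $\mathsf L$ with respect to the Wiener measure. Under $Q$, $L$ converges in distribution to $\mathsf L(\beta)$, and $\Delta$ converges to the total variation distance between \eqref{mixed} and $\beta$.
\end{enumerate}
\end{theorem}

The Wick power in \eqref{mixed} is a multiple of the Hermite process of order $r$ and index $1-\theta/2>3/4$. For $r=1$, the existence of $\mathsf L$ is due to Cheridito \cite{Ch}.

\medskip
\pf The assumptions imply $m\to\infty$. Since $\Delta=\int(1-L)_+dQ$, it is enough to find the limit law of $L$.

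\emph{The case $\theta\ge1/2$.} Let $K=\lfloor\sqrt{\log m}\rfloor$. Divide $\R$ into $K$ intervals, each containing $m/K+O(1)$ points of $\Lambda$. Let $\W^\ell$ coincide with $\W$ for $y$ in the $\ell$th interval, and with a fresh independent white noise elsewhere. The noises $\W^\ell$ are independent. If $x_i$ is in the $\ell$th interval, let $\widehat\mu^i$ be the martingale $\mu^i$ computed from $\W^\ell$. This family is admissible, and $L(\widehat\mu)=\prod_\ell L_{(\ell)}$, where $L_{(\ell)}$ is the likelihood ratio of the $\ell$th block.

Let $h_i$ be the distance from $x_i$ to the complement of its interval. The change of noise affects $W_t^{(k)}(x_i)$ only through the scales $s\le1/h_i$. It thus modifies this variable by $O(\min(t,1/h_i)^{\alpha/2+k})$ in $L^2(\Omega)$. By \eqref{bar} and \eqref{size},
\[
\E\|\mu_t^i-\widehat\mu_t^i\|^2\le Ct^\theta\big(t^{2\varepsilon}+\min\{1,(th_i)^{-\alpha}\}\big),\qquad t\le t_{ii}.
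\]
Because $\theta\ge1/2$, the pairs with $|i-j|>m/\log^2m$ carry a vanishing fraction of $\sum_{i,j}t_{ij}^{2\theta}$. So do the pairs with $h_i<mD/\log m$, since they involve $o(m)$ values of $i$. For all other pairs, $t_{ij}h_i\ge\log m$. Hence \eqref{close} holds, and we may replace $L$ by $\prod_\ell L_{(\ell)}$.

The energy of $p$ consecutive points is asymptotic to $D^{-1}p\log p$ if $\theta=1/2$, and to a multiple of $D^{-2\theta}p$ otherwise. Each block therefore has energy $(1+o(1))\En_\infty/K$. By Proposition \ref{expan}, $L_{(\ell)}=1+U_\ell+\rho_\ell+\rho_\ell^*$, where
\[
\sum_\ell\|\rho_\ell\|^2\to0,\qquad-\sum_\ell\int\rho_\ell\,dQ=\sum_\ell\int\rho_\ell^*\,dQ\to0.
\]
The blocks are independent under $Q$. Thus $\sum_\ell(\rho_\ell+\rho^*_\ell)$ and $\sum_\ell(\rho_\ell+\rho^*_\ell)^2$ tend to zero in probability. By \eqref{U}, the variances of the $U_\ell$ add up to $\sigma^2+o(1)$ and their fourth moments add up to $O(1/K)$. Hence $\sum_\ell U_\ell$ converges in distribution to $\sigma\xi$, while $\sum_\ell U_\ell^2\to\sigma^2$ and $\max_\ell|U_\ell|\to0$ in probability. We conclude by (A6).

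\emph{The case $\theta<1/2$.} The only multi-index with $|\kk|=\theta$ is $(0,\dots,0)$, of length $r$, so $\bar\mu_t^x=\wick{W_t(x)^r}\chi/r!$. Put $T=mD$. Since $\En\sim m^2T^{-2\theta}/((1-2\theta)(2-2\theta))$, we have
\[
(mT^{-\theta})^{1/2}\|\chi\|/r!\longrightarrow c_*.
\]
For fixed $R\ge1$, let $L^{(R)}$ be the density associated with the canonical family stopped at time $R/T$, which is admissible. Only the pairs with $|i-j|<2m/R$ contribute to the sum in \eqref{close}. This sum is thus at most $C\En R^{2\theta-1}$ for $m\geq R$. By Lemma \ref{comp} and a diagonal argument,
\begin{equation}\label{cut}
\lim_{R\to\infty}\limsup_{m\to\infty}\|L-L^{(R)}\|_{L^1(Q)}=0.
\end{equation}

By the theorems of Donsker and Skorokhod, we can realize samples $y=(y_i)_{i\le m}$ of law $Q$ on one probability space, in such a way that $m^{-1/2}\sum_{i\le mu}\chi(y_i)/\|\chi\|\to\beta_u$ uniformly on $[0,1]$, almost surely. By scaling, we can take $W_{R/T}(T\,\cdot)=T^{-\alpha/2}\widetilde W_R$, where $\widetilde W$ is a fixed copy of $W$, independent of the samples. The function $z_R=\wick{\widetilde W_R^r}$ is smooth. By \eqref{size},
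\[
\mu^i_{R/T}=T^{-\theta/2}z_R(i/m)\,\chi/r!+\zeta^i,\qquad\sum_i\E\|\zeta^i\|^2\to0,
\]
with centred functions $\zeta^i$. Summation by parts, the law of large numbers and (A6) give
\[
\prod_i\big(1+\mu^i_{R/T}(y_i)\big)\longrightarrow\exp\Big(c_*\int_0^1z_R\,d\beta-\frac{c_*^2}2\int_0^1z_R^2\,du\Big)
\]
in probability. Both sides are nonnegative with expectation one, so the convergence holds in $L^1$. Integrating out $\widetilde W$, we find that $L^{(R)}(y)\to\mathsf L_R(\beta)$ in $L^1$. By the Cameron-Martin formula, $\mathsf L_R$ is the density of the law of $\beta+c_*\int_0^\cdot z_R\,du$.

By \eqref{cut}, the densities $\mathsf L_R$ form a Cauchy family in $L^1$ as $R\to\infty$, and their limit $\mathsf L$ satisfies $L(y)\to\mathsf L(\beta)$ in $L^1$. Finally, $\int_0^\cdot z_R\,du$ converges to $\wick{X^r}(\one_{[0,\cdot]})$ in finite-dimensional distributions, so $\mathsf L$ is the density of \eqref{mixed}. \qed

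\section{The wavelet coefficients and the estimation of the Hurst parameter}\label{s5}

Let $q\ge2$ and let $\alpha$ be as in \eqref{herm}. For a suitable $c>0$, the noise
\[
X(f)=c\,I_1\Big(\int f(u)(u-\cdot)_+^{-(1+\alpha)/2}du\Big)
\]
has the covariance of Section \ref{s2}, and $Z_t$ is a constant multiple of $\wick{X^q}(\one_{[0,t]})$.

Let $\Psi\neq0$ be bounded, supported in $[0,1]$ and of integral zero. As in \cite{LT}, we observe $d\ge1$ scales at each position:
\[
A(k)=(A_M(k))_{M=1,\dots,d},\qquad A_M(k)=c(a/M,kM).
\]
From now on, $\Delta(\Lambda)$ refers to the vectors $(A(k))_{k\in\Lambda}$. By self-similarity it does not depend on $a$, and we take $a=1$ in the proofs. Put $\psi(u)=\int_u^1\Psi$ on $[0,1]$ and $\psi=0$ elsewhere. By Fubini's theorem, $A_M(k)$ is a constant multiple of $\wick{X^q}(\psi(M(\cdot-k)))$. Hence $A(k)=F(X^k)$ for a local observation $F$.

The proofs of Lemma \ref{expo} and Theorem \ref{wav} use only that $\psi$ is bounded and not zero. They also cover the increments of $Z$, for which $\psi=\one_{[0,1]}$, and their finite linear combinations. For odd $q=2p+1$, we set
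\[
\tau(\Psi)=\iiint\psi(u)\psi(v)\psi(w)\,|u-v|^{-(p+1)\alpha}|u-w|^{-p\alpha}|v-w|^{-p\alpha}\,du\,dv\,dw .
\]

\begin{lemma}\label{expo}
The observation $A(0)$ is non-resonant and $\theta\in\{\alpha,2\alpha\}$. If $q$ is even, then $\theta=2\alpha$. If $q$ is odd and $\tau(\Psi)\ne0$, then $\theta=\alpha$. If $q$ is odd, $d=1$ and $\Psi(1-\cdot)=\Psi$, then $\theta=2\alpha$. Moreover, $A(0)$ and $A(k)$ are not independent, for any $k\geq1$.
\end{lemma}

\pf Adding a constant $s$ to $X$ changes $\wick{X^q}(\psi)$ into
\[
Y(s)=\sum_{j=0}^q\binom qjs^j\,\wick{X^{q-j}}(\psi).
\]
The second derivative of $\E[Y(s)^2]$ at zero is $2q^2\E[\wick{X^{q-1}}(\psi)^2]$. It is positive, because Riesz kernels are strictly positive definite. By \eqref{resp}, $\chi_{(0,0)}\ne0$. Hence $\theta=\alpha$ if $\chi_{(0)}\ne0$, and $\theta=2\alpha$ otherwise. In both cases $\theta<2$, which gives non-resonance.

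For even $q$, the map $X\mapsto-X$ preserves $\pi$ and $F$, and it reverses constant shifts. So $\chi_{(0)}=0$. For odd $q$, $d=1$ and symmetric $\Psi$, we have $\psi(1-\cdot)=-\psi$, and the map $X\mapsto-X(1-\cdot)$ plays the same role. For odd $q$, the derivative of $\E[Y(s)^3]$ at zero is $3q\,\E[Y(0)^2\,\wick{X^{q-1}}(\psi)]$. By Wick's formula, it is a positive multiple of $\tau(\Psi)$.

Finally, the first contraction of the kernels of $A_1(0)$ and $A_1(k)$ has squared norm
\[
c\int_{\R^4}h(u,v)h(u',v')\,|u-u'|^{-(q-1)\alpha}|v-v'|^{-(q-1)\alpha}\,du\,dv\,du'\,dv',
\]
where $h(u,v)=\psi(u)\psi(v-k)|u-v|^{-\alpha}$. Since $h$ is integrable and not zero, this is positive by strict positive definiteness. The last assertion follows from (A3). \qed

\medskip
The cubic form $\tau$ is continuous for the uniform norm. It is not zero when $\psi$ has a constant sign, as for the Haar wavelet. Hence $\tau(\Psi)\neq0$ on a dense open set of functions $\Psi$, which is what we mean by generic.

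\begin{theorem}\label{wav}
Let $q\ge2$, $H\in(\frac12,1)$, and let $\theta$ be given by Lemma \ref{expo}. There exists $C=C(q,H,\Psi,d)$ such that, for every $a>0$ and every finite set $\Lambda$ of nonnegative integers,
\[
C^{-1}\min\{1,\En(\Lambda)^{1/2}\}\le\Delta(\Lambda)\le C\min\{1,\En(\Lambda)^{1/2}\}.
\]
Moreover, $\Delta\to1$ along every sequence of such sets with $\En\to\infty$.
\end{theorem}

\pf Theorem \ref{crit} gives the upper bound, and the lower bound when $D\ge D_1$. If $D<D_1$, then $\Delta(\Lambda)\ge\min_{1\le k<D_1}\Delta(\{0,k\})$, which is positive by Lemma \ref{expo}.

Let $\En\to\infty$. After passing to a subsequence, we may assume that, for each $k\geq1$, the number of pairs at distance $k$ either is bounded or tends to infinity. Suppose that it tends to infinity for some $k$. For any fixed $K$, choose $K$ such pairs whose mutual distances tend to infinity. After a change of scale, $(A(0),A(k))$ is a local observation. By the first point of Theorem \ref{crit}, the chosen pairs are asymptotically independent. So $\liminf\Delta$ is at least the distance between $P_{\{0,k\}}^{\otimes K}$ and $Q_{\{0,k\}}^{\otimes K}$, which tends to one as $K\to\infty$.

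In the other case, the spacing can be made larger than any given number by deleting a bounded number of points. Deleting one point leaves an energy at least $\En/2-1$. Indeed, all but at most two of the lost pairs are dominated by distinct remaining pairs, obtained by replacing the deleted point by one of its neighbours. A diagonal argument then provides subsets with $D\to\infty$ and $\En\to\infty$, and Proposition \ref{sing} applies. \qed

\begin{corollary}\label{count}
Let $T\to\infty$ and $2\le m\le T$, and let $m^*(T)$ be given by \eqref{mstar}. There exist sets $\Lambda\subset\{1,\dots,T\}$ with $m$ points and $\Delta(\Lambda)\to0$ if and only if $m=o(m^*(T))$. In that case, equally spaced positions are suitable. If $m/m^*(T)\to\infty$, then $\Delta(\Lambda)\to1$ for every choice of $\Lambda$.
\end{corollary}

\pf For each $l<m$, we have $\sum_i(x_{i+l}-x_i)\le lT$. Jensen's inequality then gives
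\[
\En\ge c\,m^{1+2\theta}T^{-2\theta}\sum_{l\le m/2}l^{-2\theta}.
\]
The positions $x_i=i\lfloor T/m\rfloor$ attain this bound up to a constant. The bound tends to zero exactly when $m=o(m^*(T))$, and it tends to infinity when $m/m^*(T)\to\infty$. \qed

\medskip
At the threshold, Theorem \ref{limit} applies. If $\theta=\alpha$, the perturbation in \eqref{mixed} is a fractional Brownian motion. If $\theta=2\alpha<1/2$, it is a Rosenblatt process. Among the even orders, the log-normal limit occurs exactly when $q=2$ and $H\le3/4$.

We end with the statistics of \cite{LT}, computed from the coefficients \eqref{coef} on an arbitrary set $\Lambda$ of $m$ positions. Let $d\geq2$ and
\[
S_M=\frac1m\sum_{k\in\Lambda}A_M(k)^2,\qquad V_M=\sqrt m\Big(\frac{S_M}{\E S_M}-1\Big),\qquad\widehat H=-\frac12-\frac12\sum_{M=1}^dw_M\log S_M,
\]
where the regression weights satisfy $\sum_Mw_M=0$ and $\sum_Mw_M\log M=1$. Let $\mathbf K$ be the covariance matrix of the variables $A_M(0)^2/\E[A_M(0)^2]$.

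\begin{corollary}
For every $\Lambda$ and $M$, the Kolmogorov distance between $V_M$ and $N(0,\mathbf K_{M,M})$ is at most $C(m^{-1/2}+\En(\Lambda)^{1/2})$. If $m\to\infty$ and $\En(\Lambda)\to0$, then $\sqrt m(\widehat H-H)$ converges in distribution to $N(0,\frac14w^{\top}\mathbf Kw)$.
\end{corollary}

\pf Under $Q$, these assertions follow from the Berry-Esseen theorem and the delta method, because $\E S_M$ is proportional to $M^{-(2H+1)}$. Passing from $Q$ to $P$ changes every probability by at most $\Delta(\Lambda)$. \qed

\medskip
The positions used in \cite{LT} have $m=2^{[N^\gamma]}$ and $D=2^{[N^\beta]}$, with $\beta,\gamma\in(0,1)$. By Theorem \ref{wav}, these coefficients are asymptotically independent in total variation when $\gamma<\beta$, and $\Delta\to1$ when $\gamma>\beta$. By Corollary \ref{count}, the same Gaussian limit persists with any number $m=o(m^*(2^N))$ of equally spaced coefficients, provided that $m\to\infty$. This number is optimal for independence. We do not claim that the resulting rate is optimal among all estimators of $H$.

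\section{Appendix}

We state here the classical results used above. General references for the Gaussian facts are \cite{Bo,Ja}.

For $n\alpha<1$ and a bounded $f$ with compact support, the Wick power $\wick{X^n}(f)$ is the $L^2$ limit of $\int f(u)\,\wick{W_t(u)^n}\,du$ as $t\to\infty$. The same limit is obtained when $W_t$ is replaced by the averages of $X$ over dyadic intervals. It is thus a function of $X^0$ when $f$ is supported in $[0,1]$. Its variance is $n!\iint f(u)f(v)|u-v|^{-n\alpha}du\,dv$.

\begin{itemize}
\item[(A1)] Let $f$ be a symmetric square integrable kernel with values in a separable Hilbert space. Then $\E\|I_n^\W(f)\|^2=n!\int\|f\|^2$. For $p\ge2$, the $L^p$ norm of $I_n^\W(f)$ is at most $(p-1)^{n/2}$ times its $L^2$ norm. The process $I_n^\W(\one_{\{s_1,\dots,s_n\le t\}}f)$ is a martingale, whose integrand at $(t,y)$ is $nI_{n-1}^\W(\one_{\{s_1,\dots,s_{n-1}\le t\}}f(\cdot,(t,y)))$.

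\item[(A2)] (Carbery and Wright \cite{CW}.) If $V\neq0$ belongs to the sum of the Wiener chaoses of order at most $n$, then $\PP(|V|\le u\|V\|_2)\le C_nu^{1/n}$ for all $u>0$. The constant does not depend on the dimension, so the inequality extends from polynomials to this setting by approximation.

\item[(A3)] (\"Ust\"unel and Zakai \cite{UZ}.) For symmetric kernels $f$ and $g$, the variables $I_q(f)$ and $I_q(g)$ are independent if and only if the contraction $f\otimes_1g$ is zero.

\item[(A4)] (Feldman and H\'ajek.) Two Gaussian measures on a separable Banach space are either equivalent or mutually singular.

\item[(A5)] (Burkholder.) Martingale differences $d_j$ satisfy $\|\sum_jd_j\|_4^2\le C\sum_j\|d_j\|_4^2$.

\item[(A6)] Consider sequences of finite random vectors $(u_i)$ and $(d_i)$. Assume that $\sum u_i$ and $\sum u_i^2$ are tight, and that $\sum d_i$ and $\sum d_i^2$ tend to zero in probability. Then $\prod(1+u_i+d_i)-\prod(1+u_i)\to0$ in probability. If also $\max|u_i|\to0$ in probability, then $\prod(1+u_i)-\exp(\sum u_i-\frac12\sum u_i^2)\to0$ in probability.
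\end{itemize}

To check (A6), write $\prod(1+u_i)=e^{\sum u_i}\Phi(u)$. In terms of the Euclidean norm $|u|$, the inequality $(1+v)^2\le e^{2v+v^2}$ gives $|\Phi(u)|\le e^{|u|^2/2}$ and $|\nabla\Phi(u)|\le|u|e^{|u|+|u|^2/2}$ in every dimension. This proves the first assertion. The second follows from the Taylor expansion of the logarithm.

\end{document}
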